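\documentclass[a4paper]{article}
\usepackage[margin=.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}[theorem]

\newcommand{\gR}{\textit{g\_R}}
\newcommand{\gAnn}{\textit{g\_Ann}}
\newcommand{\lR}{\textit{l\_R}}
\newcommand{\lNew}{\textit{l\_New}}
\newcommand{\lReq}{\textit{l\_Req}}
\newcommand{\seq}{\textit{seq}}
\newcommand{\res}{\textit{response}}
\newcommand{\num}{\textit{num}}
\newcommand{\lost}{\textit{lost}}
\newcommand{\op}{\textit{op}}
\newcommand{\Hide}{\textsc{Hide}}
\newcommand{\Ex}{\mathbb{E}}

\title{The power of one announcement register: randomized wait-freedom\\
in $\Theta(\sqrt n)$ steps against an oblivious adversary}
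\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what progress can be guaranteed to every one of $n$ processes that must all call for help through the same register.
We first give a randomized universal construction from one register and one compare\&swap (CAS) object, both of unbounded size, in which an operation takes $O(\sqrt n)$ expected steps under every schedule fixed in advance.
Deterministic wait-freedom is known to require $\Omega(n)$ such objects.
We then prove that, with one CAS object and a constant number of registers, this step bound is optimal even for a queue.
If all of $m$ base objects support CAS, we prove a weaker lower bound of $\Omega(n^{1/4}/\sqrt{m\log n})$.
\end{abstract}

\section{Introduction}

This paper determines how well a help mechanism can work when it has only one register for announcing operations.
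We give a randomized algorithm that serves every process under every fixed schedule, and a lower bound that matches its step complexity.
The origin of the question, the results, and the main ideas are described below.

\subsection{Background}

A \emph{wait-free} implementation of a shared object lets every process complete each of its operations, whatever the other processes do~\cite{Herlihy91}.
The usual way to achieve this is to give each process its own register, where it announces the operation that it wants others to perform for it.

Chan, Chi, Hadzilacos and Toueg~\cite{CCHT} proposed a much lighter help mechanism.
Their universal construction keeps the object's state in one CAS object, and has a \emph{single} announcement register.
(It also allocates locations for returning responses.)
A process whose attempt to change the state fails writes its request into this register, erasing the request that was there.
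They use the same mechanism, once for enqueuers and once for dequeuers, in their queue.
The mechanism is \emph{2-nonblocking}: if a process starves, at least two others keep completing operations.
They also argue informally, and observe in experiments with random delays, that it is fair, in the sense that processes complete operations roughly in proportion to their speeds.

This fairness depends on the schedule being benign.
Consider three processes $a$, $b$ and $c$ running their universal construction.
Run $a$ and $b$ until each is about to apply a CAS for its own operation, and then let $c$ perform a whole operation.
The two CAS steps now fail.
Let $a$ write its request, and let $b$ overwrite it at once.
If we repeat this forever, nobody ever reads the request of $a$, and $a$ starves although it takes a constant fraction of the steps.

No deterministic algorithm with few base objects can avoid starvation.
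Fich, Hendler and Shavit~\cite{FHS} proved that a deterministic wait-free queue for $n$ processes, implemented with read, write and CAS, needs $\Omega(n)$ base objects.

\subsection{A question about one register}

The schedule above can be written down before the execution starts, so it is available to an \emph{oblivious} adversary.
It succeeds because the adversary can predict which steps are writes.
This suggests that the randomness could be supplied by the processes, rather than by the scheduler:

\begin{quote}
\emph{If processes can flip coins, can one announcement register serve every process under every fixed schedule? If so, how many steps does a process have to take?}
\end{quote}

We measure this by \emph{latency}: the worst-case expected number of its own steps that a process takes to complete an operation, from any reachable configuration and under any fixed schedule.
Nothing is assumed about speeds.
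They may differ by arbitrary factors, and change over time.

Earlier results do not answer this question.
The plain read-and-CAS loop takes $O(\sqrt n)$ steps per operation on average under a uniformly random scheduler~\cite{ACS}, but it penalizes slow processes when speeds differ~\cite{ASV}.
Bender et al.~\cite{Bender} implement registers and CAS from $O(1)$ base objects with logarithmic delay in a model that charges for contention, but they assume roughly equal speeds.
Giakkoupis, Helmi, Higham and Woelfel~\cite{GHHW} use random waiting to make obstruction-free algorithms, such as one-shot test-and-set, randomized wait-free with no extra space.
For a long-lived CAS loop, however, waiting is not enough: a sufficiently fast process completes a new operation between any two steps of a slow one.
Finally, Hadzilacos, Thiessen and Toueg~\cite{HTT} recently obtained deterministic wait-freedom with one announcement object.
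They use a new primitive that generalizes CAS to inequality tests, a fetch-and-increment object, and a cell for each process; their step bound is linear in the contention.

\subsection{An algorithm and its guarantees}

We give a universal construction whose entire shared memory is one register and one CAS object.
It has the following properties.
\begin{itemize}
\item It is linearizable and non-blocking in every execution, and 2-nonblocking with probability~1 against every adversary. An operation that meets no contention takes three steps.
\item Its latency is $O(\sqrt n)$, with an exponential tail (Theorem~\ref{thm:upper}). This holds even if the adversary adapts to the responses and their timing, provided that it sees neither the coins nor the memory.
\item If operations are padded to $O(\sqrt n\log(2/\varepsilon))$ steps, then in the long run it is fair within a factor of $1+\varepsilon$ under every fixed schedule (Corollary~\ref{cor:fair}).
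\end{itemize}
To our knowledge, no previous universal construction from $o(n)$ registers and CAS objects has finite latency.

Our two objects are large: the register holds up to $n$ requests, and the CAS object holds the state and $n$ responses.
So the saving is in the number of base objects, which is the resource bounded in~\cite{FHS}, and not in the number of bits.
Large objects are common in this area; with $\Theta(n)$ of them, $O(\log n)$ steps suffice deterministically~\cite{ADT,Jayanti}.

\subsection{Lower bounds}

We prove that every queue built from $m$ base objects, only one of which supports CAS, has latency $\Omega(\sqrt{n/m})$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}).
The objects may have any size and may be used in any way.
Thus the answer to our question is $\Theta(\sqrt n)$, and it stays the same with any constant number of registers.

If all $m$ objects support CAS, we prove that the latency is $\Omega(n^{1/4}/\sqrt{m\log n})$ (Theorem~\ref{thm:general}).
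So the latency is polynomial in $n$ whenever $m\le n^{1/2-\delta}$ for a constant $\delta>0$.
We do not know whether two or more CAS objects can improve on $\sqrt n$ when $m$ is constant.
Both lower bounds concern the delay of individual operations, not long-run averages.

The proofs hide the steps of one process behind the pending steps of others, as in the covering arguments of~\cite{BL,FHS}.
An oblivious adversary does not know what these pending steps are.
We overcome this by preparing many processes with the same recursive procedure, and choosing the victim among them at random.

\subsection{The help mechanism and its analysis}

We change the mechanism of~\cite{CCHT} in two ways.
First, a process that needs help writes the register only with a small probability $q$, and otherwise reads it.
This choice between writing and reading comes from the sifters of Alistarh and Aspnes~\cite{AA}, who use it to eliminate contenders in test-and-set.
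Second, a process remembers the requests that it reads, and passes them on whenever it writes.
A successful CAS applies all the pending requests that its process knows.
Such batching, and the argument about two consecutive failed CAS steps that goes with it, are standard~\cite{Herlihy93,ADT}.

Suppose that the request of process $p$ is in the register.
A process that does not yet know this request is about $1/q$ times more likely to learn it than to erase it.
Since each process learns it only once, it can be erased only about $qn$ times.
But $p$ writes only once in $1/q$ attempts, so this argument gives a bound of order $n$, whatever $q$ is.

To do better, we consider $T$ occasions on which $p$ \emph{could} write.
If $p$ wrote on any given half of them, and $T$ is a large multiple of $qn$, then its request would be overlooked with probability much smaller than $2^{-T}$.
A union bound over the halves now shows that, with high probability, most of the occasions are ones where a \emph{single} write would have sufficed.
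Which occasions these are does not depend on the coins of $p$.
So $T=O(qn+1/q)$ is enough, and we take $q=\Theta(1/\sqrt n)$.

\section{Model sketch}

There are $n\ge2$ asynchronous processes, numbered $1,\dots,n$, which may crash.
They share a fixed set of \emph{base objects} of unbounded size.
A \emph{register} supports read and write.
A \emph{CAS object} also supports $\textsc{CAS}(a,b)$, which changes the value to $b$ if it is $a$, and reports whether it succeeded.
Implementations must be linearizable~\cite{HW} in every execution.

Each process has a private infinite sequence of \emph{coins}; these are mutually independent discrete random variables.
In a \emph{step}, a process uses its state and its next coin to choose a primitive, applies it to one base object, and updates its state.
Each step belongs to one operation, which is invoked in its first step and returns in its last.
A \emph{configuration} consists of the states of the processes and base objects; it does not include unused coins.
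Logarithms are to base 2.

A \emph{schedule} is a sequence of processes.
An \emph{oblivious adversary} fixes in advance a schedule and, for each process, an infinite list of operations to be applied one after another.
A \emph{black-box adversary} chooses each next process, and its next operation if it has none pending, as a function of the schedule so far and of the invocations and responses so far, including their times.
Every oblivious adversary is a black-box adversary.

\begin{definition}
An implementation has \emph{latency} at most $B$ if, for every reachable configuration, every oblivious adversary started there, and every process $p$, the expected number of steps that $p$ takes until it next completes an operation is at most $B$.
(If $p$ completes none, all its steps are counted.)
\emph{Solo latency} is defined in the same way, using only schedules in which $p$ runs alone.
\end{definition}

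\begin{definition}[\cite{BG,BCHT}]
An execution is \emph{$k$-nonblocking} if either no operation takes infinitely many steps, or at least $k$ processes each complete infinitely many operations.
\emph{Non-blocking} means 1-nonblocking.
\end{definition}

\section{A universal construction with one announcement register}

\subsection{Description of the algorithm}

\textbf{Data structures.}
The type to be implemented is given by a function that maps an operation and a state to a new state and a response.
A \emph{request} is a triple $(p,k,\op)$, meaning that the $k$-th operation of process $p$ is $\op$.
For sets of requests $U$ and $V$, let $U\sqcup V$ be their union, with only the highest-numbered request of each process retained.
There are two shared objects:
\begin{itemize}
\item $\gAnn$, a register that holds a set of requests, initially empty.
\item $\gR$, a CAS object that holds the state of the implemented object and two arrays $\seq[1..n]$ and $\res[1..n]$. Here $\seq[p]$, initially 0, is the number of operations of $p$ applied so far, and $\res[p]$ is the response to the last one.
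\end{itemize}
Each process keeps two local variables across its operations: a counter $\num$, initially 0, and a set of requests $\lReq$, initially empty.

\medskip\noindent
\textbf{Performing an operation.}
The code is in Algorithm~\ref{alg}, where
\[
q=\frac{1}{32\sqrt n}.
\]
The local function $\textsc{Apply}(r,U)$ takes a value $r$ of $\gR$ and a set of requests $U$, and returns an updated copy of $r$.
For $j=1,\dots,n$ in turn, if $U$ contains a request $(j,r.\seq[j]+1,\op)$, it applies $\op$ to the state, stores the response in $\res[j]$, and increments $\seq[j]$.

A complete iteration of the loop has three steps: a read of $\gR$, an \emph{access} to $\gAnn$ (a write or a read), and a CAS on $\gR$.

\begin{algorithm}[h]
\caption{The universal construction (code for process $p$)}\label{alg}
\begin{algorithmic}[1]
\Procedure{Do}{$\op$}
\State $\num:=\num+1$;\quad $\lReq:=\lReq\sqcup\{(p,\num,\op)\}$;\quad $\lost:=\textbf{false}$
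\Loop
\State $\lR:=\gR.\textsc{read}()$\label{l:read}
\If{$\lR.\seq[p]=\num$} \Return $\lR.\res[p]$\label{l:helped}
\EndIf
\If{$\lost$ \textbf{and} a coin with heads probability $q$ shows heads}
\State $\gAnn.\textsc{write}(\lReq)$
\Else
\State $\lReq:=\lReq\sqcup\gAnn.\textsc{read}()$
\EndIf
\State $\lNew:=\textsc{Apply}(\lR,\lReq)$
\If{$\gR.\textsc{CAS}(\lR,\lNew)$} \Return $\lNew.\res[p]$\label{l:cas}
\EndIf
\State $\lost:=\textbf{true}$
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Proof of linearizability}

A subscript on a local variable names its process.
A request is \emph{applied} when a CAS succeeds whose call to \textsc{Apply} used that request.

\begin{lemma}\label{lem:basic}
The following hold in every execution.
\begin{enumerate}
\item[(a)] At all times $\gR.\seq[p]\in\{\num_p-1,\num_p\}$, and $\gR.\seq[p]=\num_p$ if $p$ has no pending operation.
\item[(b)] A CAS on line~\ref{l:cas} succeeds if and only if no CAS has succeeded since its process last executed line~\ref{l:read}.
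\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds initially and is preserved by invocations.
A successful CAS increments $\seq[p]$ only if a request of $p$ with the new number exists, and no request of $p$ has a number above $\num_p$.
If $p$ returns on line~\ref{l:helped}, then $\gR.\seq[p]=\num_p$.
If $p$ returns on line~\ref{l:cas}, then its CAS replaced a value with $\seq[p]=\num_p-1$.
Since $\lReq_p$ always contains the latest request of $p$, this CAS set $\seq[p]$ to $\num_p$.
This proves (a).

It also shows that every successful CAS increases $\sum_j\gR.\seq[j]$.
So $\gR$ never returns to an earlier value, which gives (b).
\end{proof}

\begin{theorem}
Algorithm~\ref{alg} is linearizable.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(a), a request is applied at most once, and only while its operation is pending; and the request of every completed operation has been applied.
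Linearize each operation at the CAS that applies its request, breaking ties by process number, and discard pending operations whose requests are not applied.
By the definition of \textsc{Apply}, the states and responses stored in $\gR$ are those of this sequential order.
Each operation returns the response stored for it, since $\res[p]$ cannot change again before $p$ invokes another operation.
\end{proof}

\subsection{Proof of liveness: the 2-nonblocking property}

We first show that the progress guarantee of the universal construction in~\cite{CCHT} is retained with probability~1.
The argument follows theirs.

\begin{theorem}
Every execution of Algorithm~\ref{alg} is non-blocking.
With probability 1 the execution is 2-nonblocking, even if the adversary sees the configuration and all past coins.
\end{theorem}

\begin{proof}
Suppose that an operation of process $v$ takes infinitely many steps.
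By Lemma~\ref{lem:basic}(b), infinitely many CAS steps succeed, and each of them completes an operation.
This proves the first statement.

With probability 1, such a process $v$ writes $\gAnn$ infinitely often.
Assume that it does, and suppose for contradiction that only one process $p$ completes infinitely many operations.
There is a time after which only $p$ completes operations, and every other process that takes a step takes infinitely many.
From then on only $p$ performs successful CAS steps.
So each operation that $p$ invokes later reads $\gAnn$, succeeds in its first CAS, and does not write $\gAnn$.

Hence, eventually, the value of $\gAnn$ always contains the pending request of its last writer $w\ne p$, and $w$ is a process that takes infinitely many steps without returning.
An operation of $p$ reads such a request, and applies it unless it is already applied.
Then $w$ returns the next time it reaches line~\ref{l:helped}, a contradiction.
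\end{proof}

\subsection{Proof of liveness: the latency bound}

\begin{theorem}\label{thm:upper}
Start Algorithm~\ref{alg} in any reachable configuration, under any black-box adversary.
For every process $p$ and integer $s\ge0$, the probability that $p$ takes $s$ steps without completing an operation is at most $3e^{-s/(576\sqrt n)}$.
In particular, the latency is $O(\sqrt n)$.
\end{theorem}

\begin{proof}
Within three steps, $p$ completes an operation or fails a CAS.
Condition on an execution that ends with the first such failure, and let $C$ be its last configuration.
In $C$, process $p$ is about to execute line~\ref{l:read} with $\lost_p=\textbf{true}$.
Let $\rho$ be its pending request.
Steps and iterations are now counted from $C$.

Fix an integer $T\ge1$.
Let $\mathcal U$ be the event that $p$ takes $9T+1$ steps without returning.
These steps are $3T$ complete iterations and one more read of $\gR$.
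We consider executions only until $p$ returns or takes the last of these steps.
For $1\le i\le T$, let $c_i$ be the coin that $p$ uses for its access to $\gAnn$ in iteration $3i-2$.

Let $E$ be the actual execution from $C$.
Let $E_0$ be the execution from $C$ with the same adversary and the same coins for the other processes, but with all coins of $p$ replaced by tails.
Let $\mathcal U_0$ be the event that $p$ takes $9T+1$ steps without returning in $E_0$.

We follow imaginary \emph{tokens} $1,\dots,T$ through $E_0$.
The register $\gAnn$ and each variable $\lReq_j$ with $j\ne p$ carry a set of tokens, which is empty in $C$.
These sets change as follows.
\begin{itemize}
\item When $p$ accesses $\gAnn$ in iteration $3i-2$, token $i$ is added to $\gAnn$.
\item When $j\ne p$ reads $\gAnn$, the tokens of $\gAnn$ are added to those of $\lReq_j$.
\item When $j\ne p$ writes $\gAnn$, the tokens of $\gAnn$ are replaced by those of $\lReq_j$.
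\end{itemize}
A token is \emph{delivered} if some $j\ne p$ performs a successful CAS while $\lReq_j$ carries it.
Let $D$ be the set of delivered tokens.
Both $\mathcal U_0$ and $D$ are determined by the coins of the processes other than $p$.

\begin{claim}\label{cl:couple}
If $\mathcal U$ occurs, then $\mathcal U_0$ occurs and $c_i$ is tails for every $i\in D$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:couple}]
Assume $\mathcal U$.
We show by induction that the following hold after every step.
\begin{enumerate}
\item[(i)] $E$ and $E_0$ have had the same schedule, invocations and responses. They agree on $\gR$, and on each process's position in the loop and its variables $\num$, $\lost$ and $\lR$.
\item[(ii)] Each of $\gAnn$ and $\lReq_j$, for $j\ne p$, either contains $\rho$ in $E$, or has the same value in $E$ and $E_0$ and carries no token $i$ for which $c_i$ is heads.
\end{enumerate}
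Both hold in $C$.
By (i), the adversary makes the same next choice in the two executions.
Since $p$ creates no later request, $\sqcup$ never discards $\rho$.
So invocations and reads of $\gR$ preserve (i) and (ii).
Three cases remain.

\textsc{Case 1.} \emph{A process $j\ne p$ accesses $\gAnn$.}
It makes the same choice between writing and reading in both executions.
A write copies the value and tokens of $\lReq_j$, which satisfies (ii), to $\gAnn$.
For a read, if $\gAnn$ or $\lReq_j$ contains $\rho$ in $E$, then $\lReq_j$ does so afterwards.
Otherwise both satisfy the second alternative of (ii), and so does the result of merging them.

\textsc{Case 2.} \emph{Process $p$ accesses $\gAnn$.}
If its coin in $E$ is heads, then $\gAnn$ now contains $\rho$ in $E$.
Otherwise the value of $\gAnn$ changes in neither execution, and if a token $i$ is added then $c_i$ is tails.

\textsc{Case 3.} \emph{A process $j$ applies a CAS.}
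By (i), the outcome is the same in both executions, and a failure preserves (i) and (ii).
Suppose that it succeeds.
Then $j\ne p$, by $\mathcal U$.
Moreover $\rho\notin\lReq_j$ in $E$, since otherwise $\rho$ would be applied by now and $p$ would return by step $9T+1$.
So $\lReq_j$ satisfies the second alternative of (ii).
Hence $j$ installs the same value and returns the same response in both executions, and $c_i$ is tails for every token $i$ that it delivers.

The claim follows from (i) and Case 3.
\end{proof}

\begin{claim}\label{cl:fixed}
For every fixed $Y\subseteq\{1,\dots,T\}$, we have
$\Pr[\,\mathcal U_0\text{ and }Y\cap D=\emptyset\,]\le 2^{32qn}\,16^{-|Y|}$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:fixed}]
This proof concerns only $E_0$.
Call $\gAnn$ \emph{marked} when it carries a token of $Y$, and call a process $j\ne p$ marked when $\lReq_j$ does.
A \emph{trial} is an access to $\gAnn$ by an unmarked process $j\ne p$ while $\gAnn$ is marked.
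Let $w$ and $r$ be the numbers of trials so far that are writes and reads, respectively.
A trial that is a read marks its process permanently, so $r\le n$ at all times.

Suppose that $\mathcal U_0$ occurs and $Y\cap D=\emptyset$, and let $i\in Y$.
The register is marked just after token $i$ is added, in iteration $3i-2$ of $p$.
By Lemma~\ref{lem:basic}(b), some CAS succeeds during iteration $3i-1$, and some process $j\ne p$ performs a successful CAS during iteration $3i$.
By the same lemma, $j$ last read $\gR$ after the first of these two CAS steps.
So the access to $\gAnn$ that precedes the CAS of $j$ comes after token $i$ is added.
Just after this access, whether it is a read or a write, $\lReq_j$ carries every token of $\gAnn$.
All these tokens are delivered, so $\gAnn$ is unmarked at that time.

Thus, for each $i\in Y$, the register changes from marked to unmarked between the start of iteration $3i-2$ and the end of iteration $3i$.
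Only a trial that is a write can cause this change, and these intervals are disjoint.
So $w$ reaches $|Y|$.

Now let $Z=16^{w}(1-16q)^{r}$.
Whether a step is a trial is determined before its coin is used.
Given the past, a trial is a write with probability $q$ or $0$.
So it multiplies $Z$ by a factor whose conditional expectation is at most $16q+(1-16q)=1$.
Hence $Z$ is a nonnegative supermartingale that starts at 1, and the probability that it ever reaches a value $a>0$ is at most $1/a$.
When $w\ge|Y|$ we have
\[
Z\ge16^{|Y|}(1-16q)^n\ge16^{|Y|}\,2^{-32qn},
\]
because $16q\le1/2$, and $1-x\ge4^{-x}$ for $0\le x\le1/2$.
The claim follows.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:upper}.
If $|D|\le T/2$, then $D$ is disjoint from some $Y$ with $|Y|\ge T/2$.
There are at most $2^T$ such sets, so Claim~\ref{cl:fixed} gives
\[
\Pr[\,\mathcal U_0\text{ and }|D|\le T/2\,]\le2^T\,2^{32qn}\,4^{-T}=2^{\sqrt n-T}.
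\]
The coins $c_i$ are independent of $(\mathcal U_0,D)$.
So, by Claim~\ref{cl:couple},
\[
\Pr[\mathcal U]\le\Ex\bigl[\mathbf 1_{\mathcal U_0}(1-q)^{|D|}\bigr]\le2^{\sqrt n-T}+e^{-T/(64\sqrt n)}.
\]
It follows that $\Pr[\mathcal U]\le2e^{-T/(64\sqrt n)}$: if $T\ge2\sqrt n$ the first term is at most the second, and otherwise this bound exceeds 1.

For $s\ge13$, take $T=\lfloor(s-4)/9\rfloor\ge(s-12)/9$, which allows for the steps of $p$ before $C$.
The probability in the theorem is then at most $2e^{-(s-12)/(576\sqrt n)}\le3e^{-s/(576\sqrt n)}$.
For $s<13$ the stated bound exceeds 1.
Summing over $s$ bounds the latency.
\end{proof}

\subsection{Fairness}

Theorem~\ref{thm:upper} limits how many steps an operation takes.
For fairness in the sense of~\cite{CCHT}, operations must also not be much cheaper for some processes than for others.
We ensure this by padding, a device also used in~\cite{BB}.
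Let $\lambda=576\sqrt n$, $0<\varepsilon\le1$, and $W=\lceil\lambda\ln(4/\varepsilon)\rceil$.
In the \emph{padded algorithm}, an operation that is ready to return first performs dummy reads until it has taken at least $W$ steps.

\begin{corollary}\label{cor:fair}
Run the padded algorithm under any oblivious adversary.
Suppose that processes $i$ and $j$ take infinitely many steps, and that the ratio of their step counts tends to $\gamma\in(0,\infty)$.
Then, with probability 1, every limit point of the ratio of their numbers of completed operations lies in $[\gamma/(1+\varepsilon),\,\gamma(1+\varepsilon)]$.
\end{corollary}

\begin{proof}
Deleting the dummy reads gives an execution of Algorithm~\ref{alg} under a black-box adversary, because the times of the responses determine which steps are dummies.
Let $X_k\ge W$ be the number of steps in the $k$-th operation of $i$.
By Theorem~\ref{thm:upper}, given the execution before this operation, the expectation of $X_k$ is at most
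\[
W+\sum_{s\ge W}3e^{-s/\lambda}\le W+4\lambda e^{-W/\lambda}\le W+\varepsilon\lambda\le(1+\varepsilon)W,
\]
and its second moment is bounded independently of $k$.
By the strong law of large numbers for martingale differences, with probability 1 all limit points of $(X_1+\dots+X_k)/k$ lie in $[W,(1+\varepsilon)W]$.
The same holds for $j$, and the corollary follows.
\end{proof}

\section{Lower bounds for shared queues}

\subsection{Setting}\label{sec:setting}

We construct oblivious adversaries that start in the initial configuration.

\begin{definition}
An oblivious adversary with a finite schedule \emph{delays $v$ for $t$ steps} if the schedule contains at least $t$ steps of $v$ and, when it is run from the initial configuration, with probability at least $1/2$ process $v$ completes at most one operation in its last $t$ steps.
\end{definition}

\begin{observation}\label{obs:delay}
If an implementation has latency at most $B$, and some process can be delayed for $t$ steps, then $B\ge t/4$.
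\end{observation}

\begin{proof}
Among these $t$ steps, count the ones up to the second completion, or all of them if there is no second completion.
The count equals $t$ with probability at least $1/2$.
Its expectation is at most $2B$, by the definition of latency applied before the first of the steps and again after the first completion.
\end{proof}

Consider a queue implementation in which an operation that runs alone, from any reachable configuration, terminates with probability 1.
Process $n$ applies only dequeues.
Every other process $p$ enqueues the distinct items $(p,1),(p,2),\dots$.
From now on, a \emph{schedule} is finite, contains no step of process $n$, and is run from the initial configuration.
We may assume that the state of a process records its whole local history.

Once the coins are fixed, a schedule determines an execution, after which each process is \emph{poised} to apply a definite primitive.
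There are countably many schedules.
So, after discarding a set of coin sequences of probability 0, process $n$ completes infinitely many dequeues if it runs alone after any schedule.
The next two lemmas and the definition between them refer to fixed coins.

\begin{lemma}\label{lem:visible}
If schedules $\sigma$ and $\sigma'$ leave the same values in the base objects, then every enqueue completed in $\sigma$ is invoked in $\sigma'$.
\end{lemma}

\begin{proof}
After $\sigma$, run process $n$ alone until a dequeue finds the queue empty.
This happens because only finitely many enqueues have been invoked.
By linearizability, process $n$ has then returned the item of every enqueue completed in $\sigma$.
It returns the same items when it runs alone after $\sigma'$, so their enqueues are invoked in $\sigma'$.
\end{proof}

\begin{definition}
Let $v$ take at least $h$ steps in $\sigma$, and let $F$ be a set of other processes.
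We say that $v$ is \emph{$(h,F)$-hidden} in $\sigma$ if there is a schedule $\sigma'$, called a \emph{witness}, such that:
\begin{itemize}
\item the base objects, and the processes outside $F\cup\{v\}$, have the same states after $\sigma$ and $\sigma'$; and
\item the state of $v$ after $\sigma'$ is its state in $\sigma$ just before its last $h$ steps (its final state, if $h=0$).
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:hidden}
Suppose that $v$ is $(h,F)$-hidden in $\sigma$.
\begin{enumerate}
\item[(a)] If $\tau$ has no steps of $F\cup\{v\}$, then $v$ is $(h,F)$-hidden in $\sigma\tau$.
\item[(b)] Process $v$ completes at most one operation in its last $h$ steps in $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), append $\tau$ to the witness.
For (b), a second operation completed in these steps would also be invoked in them.
It would not be invoked in the witness, contrary to Lemma~\ref{lem:visible}.
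\end{proof}

We will generate schedules at random.
These random choices are always independent of the coins, and probabilities are taken over both.

\subsection{Implementations with one CAS object}

Suppose that there are $m$ base objects, that only one of them, $R$, supports CAS, and that the solo latency is at most an integer $S$.
We first show how to make a pending CAS fail.
This needs an argument, because an implementation may store information in its registers and restore old values of $R$.

Let $Q=\{u_1,\dots,u_M\}$ be a set of enqueuers.
Choose $J\in\{1,\dots,M\}$ and $L_1,\dots,L_M\in\{0,\dots,M-1\}$ uniformly and independently.
We call the sequence $\pi=u_1^{L_1}\cdots u_J^{L_J}$ a \emph{scramble}; here $u^L$ denotes $L$ consecutive steps of $u$.

\begin{lemma}\label{lem:scramble}
For every fixed schedule $\sigma$ and enqueuer $v\notin Q$, the probability that the last step of $\sigma\pi v$ is a successful CAS is at most $4Sm/M$.
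\end{lemma}

\begin{proof}
For $1\le j\le M+1$, let $\sigma_j=\sigma u_1^{L_1}\cdots u_{j-1}^{L_{j-1}}$.
Let $H_j$ be the set of objects to which some process among $u_1,\dots,u_{j-1}$ is poised to apply a write after $\sigma_j$.
For $j\le M$, call a position $s\in\{0,\dots,M-1\}$
\begin{itemize}
\item \emph{fresh} if, after $\sigma_ju_j^s$, process $u_j$ is poised to write an object outside $H_j$;
\item a \emph{hit} if, after $\sigma_ju_j^s$, process $v$ is poised to apply a CAS that would succeed.
\end{itemize}
Let $f_j$ and $a_j$ be the numbers of fresh positions and of hits.
They do not depend on $L_j$ or $J$.
We have $H_j\subseteq H_{j+1}$, and the inclusion is strict exactly when $L_j$ is fresh.
This happens for at most $m$ indices $j$, so
\begin{equation}\label{eq:fresh}
\sum_{j=1}^M\Ex[f_j]/M\le m.
\end{equation}

Fix $j$.
Cut the sequence of positions just after each fresh one, obtaining at most $f_j+1$ \emph{stretches}.
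Let $s<s'$ be hits in the same stretch.
Since $v$ has not moved, $R$ has the same value at both positions.
Between them $u_j$ writes only objects in $H_j$.
So all objects outside $H_j$ have the same values after $\sigma_ju_j^s$ and $\sigma_ju_j^{s'}$.
Extend both schedules by one step of each process among $u_1,\dots,u_{j-1}$ that is poised to write.
Now all objects have the same values.
By Lemma~\ref{lem:visible}, $u_j$ does not both invoke and complete an operation between positions $s$ and $s'$.

Hence the number of hits in a stretch is at most the number of steps that $u_j$ needs to complete two operations when it runs alone from the first hit of that stretch.
The event that the first hit of the $k$-th stretch is at position $s$ does not depend on the coins that $u_j$ uses after position $s$.
Given this event, the expected number of these steps is therefore at most $2S$.
Summing over $s$ and $k$ gives $\Ex[a_j]\le2S(1+\Ex[f_j])$.

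By~\eqref{eq:fresh}, the probability in the lemma is
\[
\frac1{M^2}\sum_{j=1}^M\Ex[a_j]\le\frac{2S(1+m)}{M}\le\frac{4Sm}{M}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Consider a queue implementation from $m$ base objects, only one of which supports CAS, whose solo latency is at most an integer $S$.
If $t\ge1$ is an integer and $n\ge16\,mt(t+S)$, then some oblivious adversary delays some process for $t$ steps.
\end{theorem}

\begin{proof}
Let $K=4mt$ and $M=16Smt$, and reserve a set $Q$ of $M$ enqueuers for scrambles.

We define a random procedure $\Hide(h,P)$, where $P$ is a set of at least $1+h(K-1)$ enqueuers outside $Q$.
It returns a triple $(\tau,v,F)$, where $v\in P$, $F\subseteq P\setminus\{v\}$, and $\tau$ is a sequence of processes in $P\cup Q$ that contains $v$ at least $h$ times.
The call $\Hide(0,P)$ returns the empty sequence, the smallest member of $P$, and $\emptyset$.
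The call $\Hide(h+1,P)$ does the following.
\begin{enumerate}
\item For $i=1,\dots,K$, let $(\tau_i,v_i,F_i)=\Hide(h,P\setminus\{v_1,\dots,v_{i-1}\})$, with new random choices each time.
\item Independently choose a uniform index $I\in\{1,\dots,K\}$ and a scramble $\pi$.
\item Return the sequence $\tau_1\cdots\tau_I\;\pi\;v_I\;v_1\cdots v_{I-1}$, the process $v_I$, and the set $F_I\cup\{v_1,\dots,v_{I-1}\}$.
\end{enumerate}
Each recursive call has enough processes.
Note that the members of $F_i$ may be reused in later calls; only $v_i$ is set aside.

\begin{claim}\label{cl:hide}
For every fixed schedule $\sigma$, if $(\tau,v,F)=\Hide(h,P)$, then $v$ is $(h,F)$-hidden in $\sigma\tau$ with probability at least $1-h/(2t)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:hide}]
For $h=0$, the schedule is its own witness.
Assume the claim for $h$, and consider $\Hide(h+1,P)$.
Write $\alpha_i=\sigma\tau_1\cdots\tau_i$.
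There are three bad events.

The first is that $v_I$ is not $(h,F_I)$-hidden in $\alpha_I$.
Condition on $I$ and on the results of the first $I-1$ calls, and apply the induction hypothesis to the fixed schedule $\alpha_{I-1}$.
This shows that the event has probability at most $h/(2t)$.

The second is that, after $\alpha_I$, process $v_I$ is poised to write an object that none of $v_1,\dots,v_{I-1}$ is poised to write.
The primitive that $v_i$ is poised to apply after $\alpha_i$ does not depend on $I$, and $v_i$ does not occur in $\tau_{i+1},\dots,\tau_K$.
In the list of these $K$ primitives, at most $m$ are the first write to their object.
So this event has probability at most $m/K=1/(4t)$.

The third is that the last step of $\alpha_I\pi v_I$ is a successful CAS.
By Lemma~\ref{lem:scramble}, this has probability at most $4Sm/M=1/(4t)$.

With probability at least $1-(h+1)/(2t)$, none of these events occurs.
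In that case, by Lemma~\ref{lem:hidden}(a), $v_I$ is $(h,F_I)$-hidden in $\alpha_I\pi$; let $\beta$ be a witness.
The processes $v_1,\dots,v_{I-1}$ are outside $F_I\cup\{v_I\}$, so they apply the same primitives at the ends of the two schedules
\[
\alpha_I\,\pi\,v_I\,v_1\cdots v_{I-1}\qquad\text{and}\qquad\beta\,v_1\cdots v_{I-1}.
\]
The additional step of $v_I$ in the first schedule is a read, a failed CAS, or a write to an object that one of these processes then writes.
So the two schedules leave the same values in all base objects.
They also agree on the states of all processes outside $F_I\cup\{v_1,\dots,v_I\}$.
In the second schedule, $v_I$ ends in the state that precedes its last $h+1$ steps in the first.
Thus the second schedule is the required witness.
\end{proof}

To finish the proof of Theorem~\ref{thm:lower}, let $P$ consist of $1+t(K-1)$ enqueuers outside $Q$.
There are enough processes, since $|P|+M+1\le16mt(t+S)\le n$.
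Let $(\tau,v,F)=\Hide(t,P)$.
By Claim~\ref{cl:hide}, $v$ is $(t,F)$-hidden in $\tau$ with probability at least $1/2$.
By averaging, some fixed triple $(\tau,v,F)$ has this property over the coins alone.
By Lemma~\ref{lem:hidden}(b), this schedule $\tau$ delays $v$ for $t$ steps.
\end{proof}

\begin{corollary}\label{cor:tight}
If a queue implementation from one CAS object and $m-1$ registers has latency at most $B$, then $\lceil B\rceil>\sqrt{n/(480m)}$.
So, with one CAS object and any fixed positive number of registers, the optimal latency of a queue, and of a universal construction, is $\Theta(\sqrt n)$.
\end{corollary}

\begin{proof}
The solo latency is at most $S=\lceil B\rceil$.
If $n\ge480mS^2$, then Theorem~\ref{thm:lower} applies with $t=5S$, and Observation~\ref{obs:delay} gives $B\ge5S/4$, a contradiction.
The matching upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Implementations with several CAS objects}

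Lemma~\ref{lem:scramble} uses the fact that only one object supports CAS.
Without this restriction we obtain the following bound, which is proved in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
Consider a queue implementation from $m$ base objects that support read, write and CAS, in which an operation that runs alone terminates with probability 1.
If $t\ge1$ is an integer and $n\ge26\,m^2t^4\log^2n$, then some oblivious adversary delays some process for $t$ steps.
Hence the latency is $\Omega(n^{1/4}/\sqrt{m\log n})$.
\end{theorem}

\appendix

\section{Proof of the lower bound for several CAS objects}\label{app:general}

We use the setting of Section~\ref{sec:setting}.
Instead of making the victim's CAS fail, we execute it in a randomly ordered batch, and show that the result of the batch can usually be produced without it.

\begin{lemma}\label{lem:batch}
Fix the values of $m$ base objects, and a list of $K$ reads, writes and CAS primitives on them.
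Apply the primitives in a uniformly random order.
Call an entry of the list \emph{essential} if the resulting values cannot be obtained from the original ones by applying some of the other entries, each at most once, in some order.
The expected number of essential entries is at most $m(\log K+3)$.
\end{lemma}

\begin{proof}
Primitives on different objects do not affect each other.
So it suffices to prove the bound $\log K+3$ for the primitives on one object.
Let $x_0$ be its original value.
Form a directed multigraph on values, with an edge $a\to b$ for each entry $\textsc{CAS}(a,b)$, and an edge $x_0\to b$ for each write of $b$.
For $x$ reachable from $x_0$, let $N(x)$ be the set of edges that lie on every path from $x_0$ to $x$.
Applying the entries along a simple path from $x_0$ to $x$ produces $x$.
So if the final value is $x$, every essential entry belongs to $N(x)$.

Any two walks from $x_0$ to $x$ without repeated edges traverse $N(x)$ in the same order.
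Indeed, suppose that $e,e'\in N(x)$, that $e$ precedes $e'$ in the first walk, and that $e'$ precedes $e$ in the second.
Follow the second walk through $e'$, and then the part of the first walk after $e'$.
This reaches $x$ without using $e$, a contradiction.

If the final value is $x$, then the last write and the successful CAS primitives after it form such a walk.
(If there is no write, take all the successful CAS primitives.)
So the random order must put $N(x)$ in one particular order, and the final value is $x$ with probability at most $1/|N(x)|!$.
At most $K$ values $x$ have $N(x)\ne\emptyset$.
Hence, for $d\ge1$, there are $d$ or more essential entries with probability at most $K/d!\le K2^{1-d}$.
Their expected number is at most $\sum_{d\ge1}\min(1,K2^{1-d})\le\log K+3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $K=\lceil4mt\log n\rceil\le5mt\log n$.
The hypothesis gives $n\ge26$ and $n\ge t^2K^2+2$.
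In particular $K\le n$, so
\begin{equation}\label{eq:K}
\frac{m(\log K+3)}{K}\le\frac{2m\log n}{K}\le\frac1{2t}.
\end{equation}

We define a random procedure $\Hide'(h,P)$ for sets $P$ of at least $1+h^2K^2$ enqueuers.
It returns a triple $(\tau,v,F)$, where $v\in P$, $F\subseteq P\setminus\{v\}$, $|F|=h(K-1)$, and $\tau$ is a sequence of processes in $P$ that contains $v$ at least $h$ times.
For $h=0$ it is the same as $\Hide$.
The call $\Hide'(h+1,P)$ does the following.
\begin{enumerate}
\item For $i=1,\dots,K$, let $(\tau_i,v_i,F_i)=\Hide'\bigl(h,\,P\setminus\bigcup_{j<i}(F_j\cup\{v_j\})\bigr)$, with new random choices each time.
\item Independently choose a uniform ordering $\pi$ of $v_1,\dots,v_K$ and a uniform index $I\in\{1,\dots,K\}$.
\item Return the sequence $\tau_1\cdots\tau_K\,\pi$, the process $v_I$, and the set $F=F_I\cup\{v_i:i\ne I\}$.
\end{enumerate}
At most $(K-1)(1+h(K-1))\le(h+1)K^2$ processes are withheld from any recursive call.
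Since $(h+1)^2-(h+1)\ge h^2$, each call has enough processes.

We show by induction that, for every fixed schedule $\sigma$, the triple $(\tau,v,F)$ returned by $\Hide'(h,P)$ makes $v$ $(h,F)$-hidden in $\sigma\tau$ with probability at least $1-h/(2t)$.
This is immediate for $h=0$.
For the induction step, let $\alpha=\sigma\tau_1\cdots\tau_K$.
By the induction hypothesis, $v_I$ is $(h,F_I)$-hidden in $\sigma\tau_1\cdots\tau_I$ except with probability $h/(2t)$.
The later calls use no process of $F_I\cup\{v_I\}$.
So, by Lemma~\ref{lem:hidden}(a), $v_I$ is then also $(h,F_I)$-hidden in $\alpha$; let $\beta$ be a witness.

Apply Lemma~\ref{lem:batch} to the primitives that $v_1,\dots,v_K$ are poised to apply after $\alpha$.
These primitives, and the values of the objects after $\alpha$, are independent of $\pi$ and $I$.
By~\eqref{eq:K}, the primitive of $v_I$ is essential with probability at most $1/(2t)$.
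If it is not essential, there is a sequence $\pi'$ of distinct processes in $\{v_i:i\ne I\}$ such that $\alpha\pi'$ and $\alpha\pi$ leave the same values in the base objects.
The sets $F_i\cup\{v_i\}$ are pairwise disjoint, so the processes of $\pi'$ have the same states after $\beta$ as after $\alpha$.
Hence $\beta\pi'$ also leaves these values.
Every process in $\pi$ or $\pi'$ belongs to $F\cup\{v_I\}$, and $v_I$ does not occur in $\pi'$.
So $\beta\pi'$ witnesses that $v_I$ is $(h+1,F)$-hidden in $\alpha\pi$.
This completes the induction.

Finally, take $h=t$, let $\sigma$ be empty, and let $P$ be the set of all enqueuers.
By averaging and Lemma~\ref{lem:hidden}(b), some fixed schedule delays some process for $t$ steps.
The bound on the latency follows from Observation~\ref{obs:delay} with the largest admissible $t$.
If no $t\ge1$ is admissible, it follows because the latency is at least 1.
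\end{proof}

\end{document}
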